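\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,upgreek}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ua}{\upalpha}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title[An ergodic problem with stable feedbacks]{A viscous ergodic problem in which every feedback is stable: existence, a uniqueness criterion, and a counterexample}
\author{Claude}
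\date{Autonomous unpublished manuscript}

\begin{abstract}
We study ergodic Bellman equations in $\R^m$ with a continuous, nondegenerate, controlled diffusion matrix and locally bounded measurable drift and cost. Besides a non-explosion bound, we assume only that each feedback control has an invariant probability measure which integrates a given weight. For every cost dominated by the weight, the equation has a strong solution whose constant is the infimum of the stationary costs. Uniqueness in the natural growth class, and existence of optimal feedbacks for all such costs, are each equivalent to uniform integrability of the weight. This property can fail for the constant weight. In every dimension $m\geq2$ we construct a smooth bounded drift, with identity diffusion, such that all feedbacks are positive recurrent, their invariant measures are not tight, and a nonstationary control beats all of them by a fixed margin for a smooth bounded cost.
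\end{abstract}

\maketitle

\section{Introduction}

We consider ergodic Hamilton-Jacobi-Bellman (HJB) equations in the whole space when the only stability information is that each feedback control, taken separately, has an invariant probability measure. The problem is to
\begin{equation}\label{HJB}
\textit{find $(c,u)$ such that }\quad H[u]\coloneqq\min_{\alpha\in A}\{-\LL_\alpha u(x)+f(x,\alpha)\}=c\quad\text{a.e. in }\R^m,
\end{equation}
where $c\in\R$, $u\in\WW\coloneqq\bigcap_{p<\infty}W^{2,p}_{\rm loc}(\R^m)$, and
\[
\LL_\alpha\varphi(x)=\tr\big(a(x,\alpha)D^2\varphi(x)\big)+b(x,\alpha)\cdot\nabla\varphi(x).
\]
The following assumptions are in force in the whole paper.
\begin{description}
\item[A1] $A$ is a compact metric space. The symmetric matrix $a(x,\alpha)$ is continuous on $\R^m\times A$ and positive definite at every point.
\item[A2] $b$ is Borel in $x$, continuous in $\alpha$, and bounded on $B_R\times A$ for every $R$.
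\item[A3] $\tr a(x,\alpha)+b(x,\alpha)\cdot x\leq K(1+|x|^2)$ for some $K>0$.
\end{description}
Assumption (A3) prevents explosion but does not confine the dynamics. A \emph{cost} is a real function $f(x,\alpha)$ with the properties listed in (A2), and a \emph{weight} is a cost $g\geq1$. We put $\|f\|_g=\sup|f|/g$.

A \emph{feedback} is a Borel map $\ua:\R^m\to A$. Substituting $\alpha=\ua(x)$ gives an operator $\LL_\ua$ and a function $f_\ua$. Let $\MM_\ua$ be the set of probability solutions of the Fokker-Planck-Kolmogorov (FPK) equation $\LL_\ua^*\mu=0$. The leading coefficients of $\LL_\ua$ are only measurable, so in view of \cite{Nad} we do not suppose that $\MM_\ua$ is a singleton. Our stability hypothesis is the following.
\begin{description}
\item[S$_g$] For every feedback $\ua$ there is $\mu\in\MM_\ua$ with $\langle g_\ua,\mu\rangle\coloneqq\int g_\ua\,d\mu<\infty$.
\end{description}
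No uniformity in $\ua$ is required. The associated \emph{primal problem} is
\begin{equation}\label{P}\tag{$\mathfrak P$}
c_*=\inf\big\{\langle f_\ua,\mu\rangle\;:\;\ua\text{ a feedback},\ \mu\in\MM_\ua\big\}.
\end{equation}

Kouhkouh \cite{K} treats \eqref{HJB} as the dual of \eqref{P}, with the aim of deducing the solvability of the HJB equation from that of the FPK equations. He assumes an inward drift common to all controls, together with conditions on the dependence on the feedback and on the domains of the operators. Here we determine what the solvability of the FPK equations implies by itself. We also ask whether $c_*$ is then the value of the ergodic control problem for
\begin{equation}\label{SDE}
dX_t=b(X_t,\alpha_t)\,dt+\sqrt{2a(X_t,\alpha_t)}\,dW_t,\qquad X_0=x_0\in\R^m.
\end{equation}
By an \emph{admissible control} we mean a progressively measurable $A$-valued process $\alpha_t$ together with a weak solution of \eqref{SDE}.

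The \textbf{main results} (Theorems \ref{thm:lyap}, \ref{thm:exist}, \ref{thm:alt} and \ref{thm:counter}) can be summarized as follows.
\emph{Assume (A1)--(A3) and (S$_g$), and consider costs with $\|f\|_g<\infty$.}
\begin{enumerate}[label=(\roman*)]
\item \emph{(Existence) All controls share a Lyapunov function, and there is a smallest one, $V_g$, up to additive constants. Problem \eqref{HJB} has a solution with $c=c_*$ and $|u|\leq C(1+V_g)$.}
\item \emph{(Alternative) If $g$ is uniformly integrable at infinity with respect to the invariant measures, then the solution in this class is unique up to adding a constant to $u$, \eqref{P} has a minimizer, and no admissible control has average cost below $c_*$. Otherwise, for every cost each $c\leq c_*$ admits a solution in the same class, and for some cost \eqref{P} has no minimizer.}
\item \emph{(Counterexample) The second case occurs for every $m\geq2$ with $g=1$, $a=I$ and a smooth bounded drift. For a smooth bounded cost, every feedback has average cost $0$, while some admissible control has negative average cost.}
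\end{enumerate}
In (iii), neither the vanishing discount limit nor the long-time limit of the value is $c_*$; see Remark \ref{rem:limits}.

\medskip
\textbf{Related results.}

\noindent\textbullet\quad\textbf{In the linear case.} The relation between positive recurrence and Lyapunov functions is classical \cite{Kha}. For one FPK equation see \cite{BKRS} and the converse theorem in \cite{BRS}. The Poisson equation in the whole space is studied in \cite{PV}.

\noindent\textbullet\quad\textbf{In the nonlinear case.} The usual hypotheses are a common Lyapunov function or a cost that penalizes escape to infinity; see \cite{ABG}. The recent works \cite{MZ,ZZ} also assume dissipativity or a Lyapunov inequality. Half-lines of ergodic constants are known for superlinear Hamiltonians \cite{Ich,KS}, where the non-critical constants correspond to transient diffusions. In (ii) they occur although every feedback is stable.

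Whether stability of all stationary policies forces their invariant measures to be tight is a question that goes back to the survey \cite{ABFGM} on controlled Markov chains. On a countable state space, Fisher and Ross \cite{FR} give an example with stable stationary policies none of which is optimal, and Ross \cite{Ross} gives a model without nearly optimal stationary policies. Equivalent forms of uniform stability appear in \cite{Bor,CH} and \cite[Ch.~3]{ABG}.

The closest work is that of Arapostathis and Borkar \cite{AB}, on nondegenerate diffusions with locally Lipschitz coefficients and uncontrolled diffusion matrix. They prove that stability of all feedbacks gives uniform bounds on mean hitting times. Theorem \ref{thm:lyap} extends this result to our setting, and we borrow their idea of gluing feedbacks along annuli. The abstract of \cite{AB} also states that the tightness question has an affirmative answer for nondegenerate diffusions. \emph{Theorem \ref{thm:counter} shows that this statement fails for $m\geq2$.} We do not know of an earlier counterexample for diffusions.

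\medskip
Our method is to test the FPK equation with positive parts of solutions of Dirichlet problems. This takes the place of abstract convex duality and requires no continuity of $\mu$ with respect to $\ua$. In the counterexample the control acts along the level sets of a Lyapunov function, so it cannot destroy positive recurrence. These level sets are so elongated that it can nevertheless carry the process to a distance of order $t$ at time $t$.

\textbf{Section \ref{sec:survey}} lists the known results that we use. \textbf{Section \ref{sec:prelim}} proves two lemmas on the FPK equation. \textbf{Section \ref{sec:main}} treats the primal problem, the HJB equation and the counterexample, in this order.

\section{Survey of known results}\label{sec:survey}

\subsection{Bellman equations in bounded domains}
Let $f$ be a cost, let $\kappa=0$ or $\kappa=\one_{B_1}$, and consider
\begin{equation}\label{bell}
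\max_{\alpha\in A}\{\LL_\alpha u+f(\cdot,\alpha)\}=\kappa u\quad\text{a.e. in }\Omega.
\end{equation}
Solutions are understood to belong to $W^{2,p}_{\rm loc}(\Omega)$ for all $p<\infty$. The equation $H[u]=c$ has this form, with $\kappa=0$ and the cost $c-f$.

\begin{theorem}[\cite{Caf,CCKS,DKL,Swi}]\label{thm:dir}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\Omega$ is a ball or an annulus and $\varphi\in\WW$, then \eqref{bell} has a unique solution in $\bigcap_{p<\infty}W^{2,p}(\Omega)$ with $u=\varphi$ on $\partial\Omega$.
\item If $\Omega$ is bounded and $\Omega'\Subset\Omega$, then every solution satisfies
\[
\|u\|_{W^{2,p}(\Omega')}\leq C\big(\sup\nolimits_\Omega|u|+\sup\nolimits_{\Omega\times A}|f|\big),
\]
with $C$ independent of $u$ and $f$.
\item A locally bounded sequence of solutions has a subsequence converging locally uniformly to a solution.
\end{enumerate}
\end{theorem}

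By measurable selection, some feedback attains the maximum in \eqref{bell} almost everywhere. We call it a \emph{selector} of $u$. Thus $u$ solves a linear equation with locally bounded coefficients. The Aleksandrov maximum principle, the strong maximum principle and the Krylov-Safonov Harnack inequality \cite[Ch.~9]{GT} apply to it, with local constants independent of the selector. In particular, comparison holds for \eqref{bell} in bounded domains, and the solution in (i) depends continuously on $f$ and $\varphi$ in the uniform norm.

It\^o's formula holds for functions of $\WW$ along any admissible control, up to the exit time from a ball \cite[\S2.10]{Kry}.

\subsection{Stationary FPK equations}
A \emph{solution} of $\LL_\ua^*\mu=0$ is a nonnegative locally finite Borel measure such that $\int\LL_\ua\varphi\,d\mu=0$ for all $\varphi\in C_0^\infty$.

\begin{theorem}[\cite{BKR}, {\cite[\S1.5]{BKRS}}]\label{thm:dens}
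There is $q=q(m)\in(1,\infty)$ with the following property. Let $\LL$ be a uniformly elliptic diffusion operator with bounded Borel coefficients in $B_{R+1}$, and let $\mu\geq0$ be a finite solution of $\LL^*\mu=0$ there. Then $\mu$ has a density $\rho$, and $\|\rho\|_{L^q(B_R)}\leq C\mu(B_{R+1})$. The constant depends only on $m$, $R$, the ellipticity and the bounds on the coefficients.
\end{theorem}

Consequently, compactly supported functions of $\WW$ may be used as test functions.

\subsection{Weak compactness}
The next statement is James' theorem \cite{Jam}, applied to the closed convex hull of $\mathcal K$, followed by the Dunford-Pettis criterion \cite[IV.8.9]{DS}.

\begin{theorem}\label{thm:james}
Let $\mathcal K\subset L^1(\R^m)$ be bounded. If every element of $L^\infty(\R^m)$ attains its infimum on $\mathcal K$, then $\sup_{\rho\in\mathcal K}\int_{|x|\geq k}|\rho|\,dx\to0$ as $k\to\infty$.
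\end{theorem}

\section{Preliminary results}\label{sec:prelim}

We begin with a standard barrier.

\begin{lemma}\label{lem:barrier}
For every open ball $D$ and every $R>0$ there are a nonnegative $\eta\in C_0^2(\R^m)$ and $C>0$ such that
\[
\LL_\alpha\eta\geq\one_{B_R}-C\one_D\qquad\text{for all }\alpha\in A.
\]
They depend on the coefficients only through local bounds and local ellipticity. Consequently $\mu(B_R)\leq C\mu(D)$ for every feedback $\ua$ and every solution of $\LL_\ua^*\mu=0$.
\end{lemma}

\begin{proof}
Let $z$ be the center of $D$. Choose $r$ with $\overline B_R\subset B_r(z)$ and put $w=(r^2-|x-z|^2)_+$. For $k\geq3$ we have, in $B_r(z)$,
\[
\LL_\alpha w^k=kw^{k-2}\big[4(k-1)\,(x-z)\cdot a\,(x-z)-2w\big(\tr a+b\cdot(x-z)\big)\big].
\]
If $k$ is large, the bracket is at least $1$ on $B_r(z)\setminus D$. Take for $\eta$ a large multiple of $w^k$. Integrating against $\mu$ gives the last assertion.
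\end{proof}

Set $\ell(x)=\log(1+|x|^2)$. Assumption (A3) gives $\LL_\alpha\ell\leq2K$ for all $\alpha$.

\begin{lemma}\label{lem:test}
Let $\ua$ be a feedback and $\mu$ a solution of $\LL_\ua^*\mu=0$.
\begin{enumerate}[label=(\roman*)]
\item Let $\Omega$ be a ball or an annulus, and let $w\in\bigcap_{p<\infty}W^{2,p}(\Omega)$ with $w\leq0$ on $\partial\Omega$. Then $\int_{\Omega\cap\{w>0\}}\LL_\ua w\,d\mu\leq0$.
\item Let $\mu$ be finite, and let $v\in\WW$ be bounded below with $(\LL_\ua v)_+\in L^1(\mu)$. Then $\LL_\ua v\in L^1(\mu)$ and $\langle\LL_\ua v,\mu\rangle\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take smooth convex functions $\zeta_n$ which vanish on $(-\infty,1/n]$ and have $\zeta_n'=1$ on $[2/n,\infty)$. Then $\zeta_n(w)$ has compact support in $\Omega$, so
\[
0=\int_\Omega\LL_\ua\zeta_n(w)\,d\mu\geq\int_\Omega\zeta_n'(w)\,\LL_\ua w\,d\mu .
\]
By Theorem \ref{thm:dens}, $\LL_\ua w\in L^1(\Omega;\mu)$, and we may let $n\to\infty$.

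(ii) The function $w=M-v-\varepsilon\ell$ is negative outside a ball. Hence (i) gives $\int_{\{w>0\}}(\LL_\ua v+2K\varepsilon)\,d\mu\geq0$. Let $M\to\infty$, using monotone convergence for the positive and negative parts. Then let $\varepsilon\to0$.
\end{proof}

The inequality in (ii) can be strict, because of a boundary term at infinity.

\section{Main results}\label{sec:main}

\subsection{The primal problem}

\begin{definition}
Let $g$ be a weight. A \emph{$g$-Lyapunov function} is a nonnegative $V\in\WW$ such that, for some $C,R>0$,
\begin{equation}\label{lyap}
\max_{\alpha\in A}\{\LL_\alpha V+g(\cdot,\alpha)\}\leq C\one_{B_R}\quad\text{a.e. in }\R^m.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:lyap}
Assume (A1)--(A3). For a weight $g$ the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item (S$_g$) holds;
\item there is a $g$-Lyapunov function;
\item every $\MM_\ua$ is nonempty, and $\sup_\ua\sup_{\mu\in\MM_\ua}\langle g_\ua,\mu\rangle<\infty$.
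\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i).

\textit{Step 1. ((i) implies (ii))}
For $1\leq R<n$ let $u_{R,n}$ solve
\[
\max_{\alpha}\{\LL_\alpha u+g\}=0\ \text{ in }\{R<|x|<n\},\qquad u=0\ \text{ on the boundary}.
\]
These functions are nonnegative and nondecreasing in $n$. Suppose that for some $R$ they stay locally bounded in $\{|x|>R\}$. Then their limit solves the same equation in that set. Multiplying it by a smooth cutoff which vanishes near $\overline B_R$ and equals $1$ near infinity, we obtain a $g$-Lyapunov function.

Suppose instead that this happens for no $R$. By the Harnack inequality, for each $R$ there is a ball $D\Subset\{|x|>R\}$ with $\inf_Du_{R,n}\to\infty$. We use these balls to build a feedback that violates (S$_g$).

Put $R_1=1$. Given $R_j$, let $D_j$ be such a ball. Lemma \ref{lem:barrier} gives $C_j$ such that $\mu(B_1)\leq C_j\mu(D_j)$ for all feedbacks and all solutions. It also gives $\eta_j\geq0$ with $\LL_\alpha\eta_j\geq\one_{D_j}$ outside $B_1$. Choose $R_{j+1}\geq R_j+1$ so large that
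\[
D_j\subset\Omega_j\coloneqq\{R_j<|x|<R_{j+1}\},\qquad u_j\coloneqq u_{R_j,R_{j+1}}>C_j\max\eta_j\ \text{ on }D_j.
\]
Let $\ua$ be a selector of $u_j$ on each $\Omega_j$, and constant elsewhere. The function $w=u_j+C_j(\eta_j-\max\eta_j)$ is nonpositive on $\partial\Omega_j$ and positive on $D_j$. Moreover $\LL_\ua w\geq-g_\ua+C_j\one_{D_j}$ in $\Omega_j$. For any $\mu\in\MM_\ua$, Lemma \ref{lem:test}(i) gives
\[
\int_{\Omega_j}g_\ua\,d\mu\geq C_j\mu(D_j)\geq\mu(B_1).
\]
By Lemma \ref{lem:barrier}, $\mu(B_1)>0$. Summing over $j$ yields $\langle g_\ua,\mu\rangle=\infty$, which contradicts (S$_g$).

\textit{Step 2. ((ii) implies (iii))}
Let $V$ satisfy \eqref{lyap}, and let $\mu$ be any solution of $\LL_\ua^*\mu=0$, finite or not. The function $w=M-V-\ell/(4K)$ satisfies $\LL_\ua w\geq g_\ua/2-C\one_{B_R}$. Applying Lemma \ref{lem:test}(i) and letting $M\to\infty$, we get
\begin{equation}\label{moment}
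\langle g_\ua,\mu\rangle\leq2C\mu(B_R).
\end{equation}
Since $g\geq1$, it only remains to find a nonzero solution for each $\ua$.

Mollify the coefficients of $\LL_\ua$ to obtain smooth operators $\LL^n$. Their local bounds and local ellipticity are uniform in $n$. The Green function of $\LL^n$ in $B_{n+2}$, with pole on $\partial B_{n+1}$, gives a positive solution $\rho_n$ of the adjoint equation in $B_n$. Normalize it by $\int_{B_1}\rho_n=1$. By Lemma \ref{lem:barrier} and Theorem \ref{thm:dens}, a subsequence converges weakly in $L^q$ on every ball. The coefficients converge in every $L^p_{\rm loc}$, $p<\infty$. Hence the limit solves $\LL_\ua^*\mu=0$, and $\mu(B_1)=1$.
\end{proof}

In particular, under (S$_g$) the value $c_*$ is finite whenever $\|f\|_g<\infty$. We next define the growth class for solutions, and a function which measures the weight that can be collected at infinity.

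\begin{lemma}\label{lem:min}
Assume (S$_g$). For $k\geq0$ the equation
\begin{equation}\label{Vk}
\max_\alpha\big\{\LL_\alpha v+\one_{\{|x|\geq k\}}\,g\big\}=\one_{B_1}v\quad\text{in }\R^m
\end{equation}
has a nonnegative solution $v_k\in\WW$ which lies below every nonnegative supersolution in $\WW$. Put $V_g=v_0$. Then:
\begin{enumerate}[label=(\roman*)]
\item each $v_k$ is a $g$-Lyapunov function, and $V_g-V$ is bounded above for every $g$-Lyapunov function $V$;
\item $v_k$ decreases locally uniformly to a solution $h$ of $\max_\alpha\LL_\alpha h=\one_{B_1}h$, with $0\leq h\leq V_g$. Either $h\equiv0$ or $h>0$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ satisfy \eqref{lyap}, and take $\eta$ from Lemma \ref{lem:barrier} with $D=B_1$. For large $C'$ the function $V-C\eta+C'$ is a nonnegative supersolution of \eqref{Vk}, that is, it satisfies \eqref{Vk} with ``$\leq$''. The solutions of \eqref{Vk} in $B_n$ with zero boundary values are nonnegative, increase with $n$, and lie below every nonnegative supersolution. Their limit is $v_k$, and $V_g\leq V+C'$. Since $g$ is locally bounded, each $v_k$ is a $g$-Lyapunov function. Minimality shows that $v_k$ decreases with $k$. The rest follows from Theorem \ref{thm:dir}(iii) and the strong maximum principle.
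\end{proof}

We look for solutions of \eqref{HJB} in the class
\[
\XX_g=\{u\in\WW\;:\;|u|\leq C(1+V_g)\text{ for some }C\}.
\]

\subsection{The ergodic HJB equation}

\subsubsection{Existence}

\begin{theorem}\label{thm:exist}
Assume (A1)--(A3) and (S$_g$), and let $f$ be a cost with $\|f\|_g<\infty$. Then $H[u]=c_*$ has a solution in $\XX_g$. If $h\not\equiv0$, then $H[u]=c$ has a solution in $\XX_g$ for every $c\leq c_*$.
\end{theorem}

\begin{proof}
Put $V=1+V_g$. Fix $c\in\R$ and $M>\|f-c\|_g$. For $n\geq3$ and $t\in\R$ let $u_n^t$ solve
\[
H[u]=c\ \text{ in }B_n,\qquad u=tV\ \text{ on }\partial B_n.
\]
We shall find a bounded sequence $t_n$ such that $u_n^{t_n}$ vanishes somewhere in $\overline B_1$.

\textit{Step 1. (Comparison with the primal value)}
We claim that
\begin{equation}\label{claims}
\begin{aligned}
u_n^{-M}\geq0\text{ on }\overline B_1&\quad\Longrightarrow\quad c\geq c_*,\\
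u_n^{M}\leq0\text{ on }\overline B_1&\quad\Longrightarrow\quad c\leq c_*.
\end{aligned}
\end{equation}
Let $\mu\in\MM_\ua$ and let $E\supset B_1$ be a Borel set. Lemma \ref{lem:test}(ii) gives
\begin{equation}\label{flux}
\int_E\LL_\ua V\,d\mu\geq-\int_{E^c}\LL_\ua V\,d\mu\geq\int_{E^c}g_\ua\,d\mu.
\end{equation}

For the first implication, let $\ua$ be a selector of $u_n^{-M}$, extended by a constant outside $B_n$, and take $\mu\in\MM_\ua$. The function $w=MV+u_n^{-M}$ vanishes on $\partial B_n$, and $E=B_n\cap\{w>0\}$ contains $B_1$. By Lemma \ref{lem:test}(i) and \eqref{flux},
\[
0\geq\int_E(M\LL_\ua V+f_\ua-c)\,d\mu\geq M\int_{E^c}g_\ua\,d\mu+\int_E(f_\ua-c)\,d\mu\geq\langle f_\ua,\mu\rangle-c.
\]
For the second implication, let $\ua$ and $\mu\in\MM_\ua$ be arbitrary and take $w=MV-u_n^M$. Since $\LL_\ua u_n^M\leq f_\ua-c$, the same computation gives $0\geq c-\langle f_\ua,\mu\rangle$. This proves \eqref{claims}.

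\textit{Step 2. (Choice of the boundary values)}
The functions $u_n^t$ depend continuously on $c$, and the condition on $M$ is open in $c$. Hence \eqref{claims} implies
\[
\min_{\overline B_1}u_n^{-M}\leq0\quad\text{if }c\leq c_*,\qquad\max_{\overline B_1}u_n^{M}\geq0\quad\text{if }c\geq c_*.
\]
If $c=c_*$, put $M'=M$.

If $c<c_*$ and $h>0$, choose $M'\geq M$ such that $v=M'h-MV$ is nonnegative on $\overline B_1$. With a selector $\ua$ of $h$ we have
\[
\LL_\ua v+c-f_\ua\geq\one_{B_1}(M'h-MV_g)+Mg_\ua+c-f_\ua\geq0.
\]
Also $v\leq M'V$. By comparison, $u_n^{M'}\geq v\geq0$ on $\overline B_1$.

In both cases the continuous function $(t,x)\mapsto u_n^t(x)$ takes a nonpositive and a nonnegative value on $[-M',M']\times\overline B_1$. So there is $t_n\in[-M',M']$ for which $u_n=u_n^{t_n}$ vanishes at a point of $\overline B_1$.

\textit{Step 3. (Passage to the limit)}
Let $i_n\leq0\leq s_n$ be the minimum and the maximum of $u_n$ on $\overline B_1$. For a selector $\ua$ of $u_n$ we have $|\LL_\ua u_n|\leq M'g_\ua\leq-M'\LL_\ua V$ in $B_n\setminus\overline B_1$. The maximum principle gives
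\[
i_n-M'V\leq u_n\leq s_n+M'V\quad\text{in }B_n.
\]
Apply the Harnack inequality in $B_2$ to the nonnegative function $u_n-i_n+M'\max_{\overline B_2}V$. It gives $s_n-i_n\leq C$, with $C$ independent of $n$. Therefore $|u_n|\leq C+M'V$, and Theorem \ref{thm:dir}(iii) provides a solution in $\XX_g$.
\end{proof}

\subsubsection{The optimality conditions}

\begin{proposition}\label{prop:verif}
Let $Z$ be a $g$-Lyapunov function with $Z(x)\to\infty$ as $|x|\to\infty$, and let $\|f\|_g<\infty$. Suppose that $(c,u)$ solves \eqref{HJB} and that $u=o(Z)$ at infinity. Then:
\begin{enumerate}[label=(\roman*)]
\item $c=c_*$. A pair $(\ua,\mu)$ with $\mu\in\MM_\ua$ minimizes \eqref{P} if and only if $\ua$ attains the minimum in \eqref{HJB} $\mu$-a.e. In particular, minimizers exist.
\item Every solution of \eqref{HJB} which is $o(Z)$ differs from $u$ by a constant.
\item Every admissible control satisfies $\liminf_{T\to\infty}\frac1T\E\int_0^Tf(X_t,\alpha_t)\,dt\geq c_*$.
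\end{enumerate}
\end{proposition}

\begin{proof}
Let $C,R$ be the constants of $Z$ in \eqref{lyap}. For $\varepsilon>0$ both functions $\varepsilon Z\pm u$ are bounded below.

(i) Let $\mu\in\MM_\ua$. We have $\LL_\ua u\leq f_\ua-c$, and the right-hand side is $\mu$-integrable by Theorem \ref{thm:lyap}. Lemma \ref{lem:test}(ii), applied to $Z$ and to $\varepsilon Z+u$, gives $\LL_\ua u\in L^1(\mu)$ and $\langle\LL_\ua u,\mu\rangle\geq-C\varepsilon$. We can now apply it to $\varepsilon Z-u$ too. It follows that $\langle\LL_\ua u,\mu\rangle=0$, so
\[
\langle f_\ua,\mu\rangle-c=\big\langle-\LL_\ua u+f_\ua-H[u],\,\mu\big\rangle .
\]
The integrand is nonnegative, and it vanishes when $\ua$ is a selector. Since every $\MM_\ua$ is nonempty, (i) follows.

(ii) Let $\tilde u$ be another such solution. By (i) its constant is $c$. If $\ua$ is a selector of $u$, then $v=u-\tilde u$ satisfies $\LL_\ua v\geq0$. The function $v-\varepsilon Z$ is a subsolution outside $B_R$ and tends to $-\infty$, so it is at most $\max_{\overline B_R}v$. Letting $\varepsilon\to0$ shows that $v$ attains its supremum. By the strong maximum principle $v$ is constant.

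(iii) Let $\theta_n$ be the exit time from $B_n$. It\^o's formula for $Z$ up to $T\wedge\theta_n$ gives, as $n\to\infty$, that $\E\int_0^Tg(X_t,\alpha_t)\,dt\leq Z(x_0)+CT$. It\^o's formula for $\varepsilon Z+u$ gives
\[
\inf(\varepsilon Z+u)\leq(\varepsilon Z+u)(x_0)+\E\int_0^{T\wedge\theta_n}\big(f(X_t,\alpha_t)-c+C\varepsilon\big)\,dt.
\]
Let $n\to\infty$ by dominated convergence. Then divide by $T$, and let $T\to\infty$ and $\varepsilon\to0$.
\end{proof}

\subsubsection{The uniqueness criterion}

\begin{theorem}\label{thm:alt}
Assume (A1)--(A3) and (S$_g$). The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item (S$_{\phi g}$) holds for some locally bounded Borel function $\phi\geq1$ on $\R^m$ which tends to infinity at infinity.
\item $\displaysty\lim_{k\to\infty}\ \sup_\ua\sup_{\mu\in\MM_\ua}\int_{|x|\geq k}g_\ua\,d\mu=0$.
\item Problem \eqref{P} has a minimizer for every cost with $\|f\|_g<\infty$.
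\item For every such cost, \eqref{HJB} has exactly one solution in $\R\times\XX_g$, up to adding a constant to $u$.
\item For at least one such cost, the set of $c$ for which \eqref{HJB} is solvable in $\XX_g$ is bounded below.
\item $h\equiv0$.
\end{enumerate}
When these conditions hold, the solution in (d) has properties (i) and (iii) of Proposition \ref{prop:verif}.
\end{theorem}

\begin{proof}
\textit{Step 1. ((f) implies (c), (d) and the last assertion)}
Choose $k_j\geq j$ such that $v_{k_j}\leq2^{-j}$ on $B_j$. The equation of $v_{k_j}$ has no source term in $B_j$. By Theorem \ref{thm:dir}(ii), the series in
\[
Z=2V_g+\frac{\ell}{2K}+\sum_{j\geq1}v_{k_j}
\]
therefore converges in $W^{2,p}_{\rm loc}$ for every $p<\infty$. Since $\LL_\alpha v_{k_j}\leq2^{-j}\one_{B_1}$, we get
\[
\LL_\alpha Z\leq C\one_{B_1}-2g+1\leq C\one_{B_1}-g.
\]
By Lemma \ref{lem:min}(i), each $v_{k_j}-V_g$ is bounded below. Hence for every $j$ there is $C_j$ with $Z\geq jV_g+\ell/(2K)-C_j$. This shows that $1+V_g=o(Z)$. Now apply Theorem \ref{thm:exist} and Proposition \ref{prop:verif}.

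\textit{Step 2. ((c) implies (b))}
Let $\mathcal K$ be the set of functions $g_\ua\rho$, where $\ua$ is a feedback and $\rho$ is the density of some $\mu\in\MM_\ua$. By Theorem \ref{thm:lyap}, $\mathcal K$ is bounded in $L^1(\R^m)$. For every bounded Borel function $\vartheta$, condition (c) applies to $f(x,\alpha)=\vartheta(x)g(x,\alpha)$. It says that $\vartheta$ attains its infimum on $\mathcal K$. Theorem \ref{thm:james} gives (b).

\textit{Step 3. (The remaining implications)}
Assume (b). Choose $k_j\geq j$ for which the supremum in (b) is at most $2^{-j}$. Then (a) holds with $\phi=1+\sum_j\one_{\{|x|\geq k_j\}}$.

Assume (a), and let $\varepsilon>0$. For large $k$ the function $\varepsilon V_{\phi g}$ is a supersolution of \eqref{Vk}. Thus $h\leq\varepsilon V_{\phi g}$, and (f) follows.

Finally, (d) clearly implies (e), and (e) implies (f) by Theorem \ref{thm:exist}.
\end{proof}

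Condition (a) is checked one feedback at a time. For instance, it holds for $g=1$ if each feedback has an invariant measure with a finite moment of some positive order: take $\phi=\log(e+|x|)$. The next corollary covers the confinement setting of \cite{K}. It needs neither the hypotheses (B1)--(B4) and (A*) of that paper nor, for uniqueness, a Lipschitz drift.

\begin{corollary}
Assume (A1) and (A2). Suppose that $a$ is bounded and that $b(x,\alpha)\cdot x\leq\gamma_1-\gamma_2|x|^\chi$ with $\gamma_1,\gamma_2,\chi>0$. Let $f$ be a cost with $|f|\leq C(1+|x|)^d$, $d\geq0$. Then \eqref{HJB} has exactly one solution of polynomial growth, up to adding a constant to $u$. Its constant is $c_*$, and \eqref{P} has a minimizer. Moreover $|u|\leq C_k(1+|x|)^k$ for every $k>0$ with $k\geq d+2-\chi$.
\end{corollary}

\begin{proof}
Assumption (A3) holds. For $k>0$ there is $\gamma_k>0$ such that $\LL_\alpha(1+|x|^2)^{k/2}\leq-\gamma_k|x|^{k-2+\chi}$ for large $|x|$. So if $k\geq d+2-\chi$, a multiple of $(1+|x|^2)^{k/2}$ is a $g$-Lyapunov function for $g=(1+|x|)^d$. Theorems \ref{thm:lyap} and \ref{thm:exist} and Lemma \ref{lem:min}(i) give existence and the bound. Proposition \ref{prop:verif}, with $k$ arbitrarily large, gives the rest.
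\end{proof}

\begin{remark}\normalfont
A remark in \cite{K} proposes to replace polynomial growth of $f$ by integrability. Theorem \ref{thm:exist}, with $g=1+|f|$, justifies this for the existence of a solution. It does not suffice for the existence of an optimal feedback, even under confinement. Take $m=1$, $A=[0,1]$, $a=1$, $b=-(1+\alpha)x$ and $g=1+\alpha|x|e^{x^2/2}$. The invariant density of $\ua$ is
\[
\rho=z^{-1}e^{-x^2/2-I(x)},\qquad I(x)=\int_0^xs\,\ua(s)\,ds,\qquad\sqrt\pi\leq z\leq\sqrt{2\pi}.
\]
Since $(g_\ua-1)\rho=z^{-1}|I'|e^{-I}$ has integral at most $2/z$, (S$_g$) holds. For $\ua=\one_{\{|x|\geq k\}}$ the integral over $\{|x|\geq k\}$ equals $2/z$. So (b) fails, and therefore (c) fails.
\end{remark}

\subsection{The counterexample}

The preceding example uses a rapidly growing weight. We now show that the conditions of Theorem \ref{thm:alt} can fail for $g=1$ with smooth bounded data.

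\begin{theorem}\label{thm:counter}
Let $m\geq2$, let $A$ be the closed unit ball of $\R^m$, and let $a=I$. There are $\gamma>0$ and a drift $b$, affine in $\alpha$ and bounded together with all its derivatives, such that the following holds for the cost $f=b^1$, the first component of $b$.
\begin{enumerate}[label=(\roman*)]
\item Every feedback $\ua$ is positive recurrent, $\MM_\ua$ consists of one measure $\mu_\ua$, and $\langle f_\ua,\mu_\ua\rangle=0$. Thus $c_*=0$.
\item From every initial point there is an admissible control with
\[
\limsup_{T\to\infty}\frac1T\,\E\int_0^Tf(X_t,\alpha_t)\,dt\leq-\gamma.
\]
\item The family $\{\mu_\ua\}$ is not tight, and all the conditions of Theorem \ref{thm:alt} fail for $g=1$.
\end{enumerate}
\end{theorem}

Since $b$ and $f$ are affine in $\alpha$ and $A$ is convex, randomized feedbacks give the same diffusions and costs as ordinary ones.

\subsubsection{The drift}
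Write $x=(\xi,y)\in\R\times\R^{m-1}$ and $X_t=(\xi_t,y_t)$. Fix $\psi\in C^\infty(\R)$ with $\psi(\xi)=|\xi|$ for $\xi\leq-1$, $\psi(\xi)=\xi^3$ for $\xi\geq1$, and $0\leq\psi\leq1$ on $[-1,1]$. Put
\[
\Psi=\psi(\xi)+|y|^2,\qquad N=|\nabla\Psi|=\sqrt{\psi'^2+4|y|^2},\qquad\omega=1+\Delta\Psi=\psi''+2m-1.
\]
The sublevel sets of $\Psi$ are compact. On $\{\Psi\geq2\}$ we have $N\geq1$ and $|D^k\Psi|\leq C_kN$ for all $k\geq1$. There we set $\nu=\nabla\Psi/N$. Let $\zeta$ be smooth, with $\zeta=0$ on $(-\infty,2]$ and $\zeta=1$ on $[3,\infty)$. Define
\begin{equation}\label{drift}
b(x,\alpha)=\zeta(\Psi)\Big(-\frac{\omega}{N}\,\nu+\alpha-(\alpha\cdot\nu)\,\nu\Big),
\end{equation}
with $b=0$ on $\{\Psi\leq2\}$. This drift and all its derivatives are bounded. The controlled part is orthogonal to $\nabla\Psi$. Hence there is $C_0>0$ such that, for every $\alpha$,
\begin{equation}\label{budget}
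\LL_\alpha\Psi=-1\ \text{ on }\{\Psi\geq3\},\qquad\LL_\alpha\Psi\leq C_0\ \text{ on }\R^m.
\end{equation}
The diffusion matrix is constant and the drift is bounded. By Girsanov's theorem, \eqref{SDE} thus has a weak solution, unique in law, for every feedback and for every nonanticipating functional of the path.

We use the two feedbacks $\tau$ and $-\tau$, where
\[
\tau(x)=\frac1N\Big(2|y|,\,-\psi'(\xi)\frac{y}{|y|}\Big)\ \text{ if }y\neq0,\qquad\tau(x)=0\ \text{ if }y=0.
\]
Note that $|\tau|\leq1$ and $\tau\cdot\nabla\Psi=0$. The level set $\{\Psi=R\}$ has a near end at $\xi=R^{1/3}$ and a far end at $\xi=-R$. The feedback $\tau$ keeps the process close to the near end, where the noise raises it to the level $R$ in a time of order $R$. The feedback $-\tau$ then moves it towards the far end while $\Psi$ changes little. The next two lemmas make this precise.

\subsubsection{Two estimates}

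\begin{lemma}\label{lem:climb}
For every $\varepsilon>0$ there are $p>0$ and $R_1$ with the following property. If $R\geq R_1$, the process with feedback $\tau$, started anywhere in $\{\Psi\leq3\}$, reaches $\{\Psi\geq R\}$ by time $\varepsilon R$ with probability at least $p$.
\end{lemma}

\begin{proof}
On $\{\Psi\geq3\}$ we have $b^1_\tau=-\omega\psi'/N^2+2|y|/N$. Therefore
\[
b^1_\tau\geq\frac{1+4|y|^2}{N^2}=1\ \text{ for }\xi\leq-3,\qquad b^1_\tau\geq-\frac{\omega}{\psi'}\geq-\frac2\xi-\frac m{\xi^2}\ \text{ for }\xi\geq3.
\]
Choose a continuous function $\beta$ with $\beta(\xi)\leq b_\tau^1(\xi,y)$ everywhere, which equals these lower bounds for $|\xi|\geq4$. The function $\rho(\xi)=\exp\int_0^\xi\beta$ is a multiple of $e^\xi$ for $\xi\leq-4$, and is comparable to $\xi^{-2}$ for $\xi\geq4$. So $(2+\sqrt{\xi_+})\rho$ is integrable on $\R$. Define $Q\in C^2(\R)$ by $Q(0)=0$ and
\[
Q'(\xi)=\frac1{\rho(\xi)}\int_{-\infty}^\xi\big(2+\sqrt{s_+}\big)\rho(s)\,ds>0.
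\]
Then, for some $C_1>0$,
\[
\LL_\tau Q\geq Q''+\beta Q'=2+\sqrt{\xi_+},\qquad Q\leq C_1(1+\xi_+^3).
\]

Fix $M>0$, and put $\lambda=M/R$ and $v=1+\lambda Q$. On $\{\Psi\leq R\}$ we have $\xi_+^3\leq R$, and hence $\xi_+^3/R\leq R^{-1/6}\sqrt{\xi_+}$. For large $R$ it follows that $\lambda Q\leq1+\sqrt{\xi_+}$ on this set. Consequently
\[
\LL_\tau v\geq\lambda v\quad\text{and}\quad v\leq1+2C_1M\qquad\text{on }\{\Psi\leq R\}.
\]
Also $v\geq1/2$ on $\{\Psi\leq3\}$ for large $R$. Let $\sigma$ be the hitting time of $\{\Psi\geq R\}$. The process $e^{-\lambda t}v(X_t)$, stopped at $\sigma$, is a bounded submartingale. Thus $1/2\leq(1+2C_1M)\,\E e^{-\lambda\sigma}$, and
\[
\PP(\sigma\leq\varepsilon R)\geq\frac1{2(1+2C_1M)}-e^{-\varepsilon M}.
\]
The right-hand side is positive if $M$ is chosen large in terms of $\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:slide}
There are $\delta\in(0,1)$ and $R_2$ with the following property. If $R\geq R_2$, the process with feedback $-\tau$, started anywhere on $\{\Psi=R\}$, satisfies with probability at least $1/2$
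\[
\Psi(X_s)>R/2\quad\text{and}\quad\xi_s\leq9\sqrt R-s/4\qquad\text{for all }0\leq s\leq\delta R.
\]
\end{lemma}

\begin{proof}
\textit{Step 1. (A function that decreases along the motion)}
Write $\langle y\rangle=\sqrt{1+|y|^2}$ and put $F=\xi-\langle y\rangle$. We claim that, for large $R$,
\begin{equation}\label{progress}
\LL_{-\tau}F\leq-\tfrac14\quad\text{on }\Omega_R=\{\Psi\geq R/2,\ \xi\geq-R/4\}.
\end{equation}
Since $\Delta\langle y\rangle\geq\langle y\rangle^{-3}$ and $|\nabla F|\leq\sqrt2$, we have on $\Omega_R$
\[
\LL_{-\tau}F\leq-\langle y\rangle^{-3}-\tau\cdot\nabla F+\frac{\sqrt2\,|\omega|}N,\qquad\tau\cdot\nabla F=\frac1N\Big(2|y|+\psi'\frac{|y|}{\langle y\rangle}\Big).
\]
At points of $\Omega_R$ with $\xi\leq1$ we have $|y|^2\geq R/4$. At those with $\xi\geq1$ we have $N^2\geq\Psi$. So $N^2\geq R/2$ on $\Omega_R$. Since $|\omega|\leq C(1+\sqrt N)$, the term $|\omega|/N$ tends to zero uniformly as $R\to\infty$. There are three cases for the other two terms.
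\begin{itemize}
\item If $\xi\leq1$, then $\psi'$ is bounded and $|y|$ is large, so $\tau\cdot\nabla F\to1$ uniformly.
\item If $\xi\geq1$ and $|y|\geq1$, then $\tau\cdot\nabla F\geq(2|y|+\psi')/(\sqrt2N)\geq2^{-1/2}$.
\item If $\xi\geq1$ and $|y|\leq1$, then $\tau\cdot\nabla F\geq0$ and $\langle y\rangle^{-3}\geq2^{-3/2}>1/4$.
\end{itemize}
This proves \eqref{progress}.

\textit{Step 2. (The displacement)}
Let $K_b=\sup|b|$ and take $\delta\leq1/(16(K_b+1))$. Let $\theta$ be the exit time of $\Psi(X_s)$ from $(R/2,2R)$. Let $G$ be the event that the martingale parts of $\xi_s$ and $F(X_s)$ are at most $6\sqrt R$ in absolute value on $[0,R]$. Their quadratic variations at time $R$ are at most $2R$ and $4R$. Doob's inequality gives $\PP(G^c)\leq1/6$. We claim that on $G$, for large $R$,
\begin{equation}\label{left}
\xi_s\leq9\sqrt R-s/4\qquad\text{for }s\leq\theta\wedge\delta R.
\end{equation}

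If $\xi_0\leq-R/8$, then $\xi_s\leq-R/8+K_bs+6\sqrt R$, and \eqref{left} follows from the choice of $\delta$. If $\xi_0>-R/8$, then $\xi_s\geq-3R/16-6\sqrt R\geq-R/4$. So $X_s\in\Omega_R$ for $s\leq\theta\wedge\delta R$, and \eqref{progress} gives
\[
F(X_s)\leq F(X_0)-s/4+6\sqrt R.
\]
Since $F(X_0)\leq\xi_0\leq\sqrt R$ and $\langle y_s\rangle\leq2\sqrt R$, we obtain \eqref{left} again.

\textit{Step 3. (The level changes little)}
By \eqref{budget}, $M_s=\Psi(X_{s\wedge\theta})-R+s\wedge\theta$ is a martingale. Its quadratic variation is $[M]_s=2\int_0^{s\wedge\theta}N^2(X_r)\,dr$. On $\{\Psi\leq2R\}$ we have $N^2\leq CR^{4/3}$, and $N^2\leq CR$ where $\xi\leq0$. By \eqref{left}, on $G$ we have $\xi_s\leq0$ for $36\sqrt R\leq s\leq\theta\wedge\delta R$. Hence
\[
[M]_{\delta R}\leq C_2\big(R^{11/6}+\delta R^2\big)\quad\text{on }G,
\]
with $C_2$ independent of $\delta$ and $R$.

If $\theta\leq\delta R$, then $|M_\theta|\geq R/4$. Stop $M$ when its quadratic variation exceeds the bound above, and apply Doob's inequality. This gives
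\[
\PP\big(G\cap\{\theta\leq\delta R\}\big)\leq16C_2\big(R^{-1/6}+\delta\big).
\]
Choose $\delta$ small and then $R_2$ large, so that the right-hand side is at most $1/3$. The event $G\cap\{\theta>\delta R\}$ then has probability at least $1/2$, and the conclusion holds on it.
\end{proof}

\subsubsection{Proof of the theorem}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
\textit{Step 1. (Feedback controls)}
By \eqref{budget} and It\^o's formula, every admissible control satisfies
\begin{equation}\label{apriori}
\E\Psi(X_s)\leq\Psi(x_0)+C_0s,\qquad\E\,\inf\{r\geq s:\Psi(X_r)\leq3\}\leq s+\E\Psi(X_s).
\end{equation}
In particular, every feedback is positive recurrent. By Theorem \ref{thm:lyap}, $\MM_\ua$ is nonempty. It is a singleton because $a=I$ and $b_\ua$ is bounded \cite[\S4.1]{BKRS}.

Take $\varphi\in C_0^\infty(\R^m)$ equal to $1$ near the origin. The functions $\LL_\ua(\xi\,\varphi(x/n))$ are uniformly bounded and converge pointwise to $b^1_\ua$. Hence $\langle b^1_\ua,\mu_\ua\rangle=0$. This proves (i).

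\textit{Step 2. (A nonstationary control)}
Put $\varepsilon_0=1/(16(1+C_0))$ and $\Lambda=1/(\varepsilon_0\delta)$, with $\delta$ from Lemma \ref{lem:slide}. Use the following rule. Apply the feedback $\tau$ until the first time $s$ at which
\[
\Psi(X_s)\geq4+\Lambda s.
\]
Then apply $-\tau$ until $\Psi\leq3$, return to $\tau$, and repeat. Here $s$ is always the time elapsed since $0$. Paths are continuous, so the switching times do not accumulate. The rule therefore defines an admissible control.

Fix a large $t$, and let $\sigma=\inf\{s\geq\varepsilon_0t:\Psi(X_s)\leq3\}$. By \eqref{apriori}, $\E\sigma\leq\Psi(x_0)+t/16\leq t/8$. So $\PP(\sigma\leq t/4)\geq1/2$. At time $\sigma$ the feedback in use is $\tau$. Let $\sigma'$ be the next switching time.

Apply Lemma \ref{lem:climb} with $\varepsilon=1/(8\Lambda)$ and $R=4+\Lambda t$, so that $\varepsilon R\leq t/4$. A path that reaches the level $R$ before time $t$ has already met the switching threshold. Hence, given the past at $\sigma$ and on $\{\sigma\leq t/4\}$, we have $\sigma'\leq t/2$ with probability at least $p$. The number $p$ is independent of $t$ and $x_0$. On this event,
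\[
R'\coloneqq\Psi(X_{\sigma'})=4+\Lambda\sigma'\in[\,t/\delta,\ \Lambda t\,].
\]

Now apply Lemma \ref{lem:slide} after $\sigma'$, noting that $\delta R'\geq t$. With conditional probability at least $1/2$ there is no further switch up to time $t$, and
\[
\xi_t\leq9\sqrt{\Lambda t}-(t-\sigma')/4\leq9\sqrt{\Lambda t}-t/8\leq-t/10.
\]
Altogether, $\PP(\xi_t\leq-t/10)\geq p/4$ for all large $t$. On the other hand, $\xi_+^3\leq1+\Psi$ and \eqref{apriori} give $\E(\xi_t)_+=O(t^{1/3})$. Since
\begin{equation}\label{costxi}
\E\int_0^Tf(X_t,\alpha_t)\,dt=\E\xi_T-\xi_0,
\end{equation}
we obtain (ii) with $\gamma=p/40$.

\textit{Step 3. (Failure of tightness)}
Assumptions (A1)--(A3) and (S$_1$) hold. Tightness of $\{\mu_\ua\}$ is condition (b) of Theorem \ref{thm:alt} for $g=1$. If it held, the last assertion of that theorem would show that every admissible control has average cost at least $c_*=0$. This contradicts (ii).
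\end{proof}

\begin{remark}\label{rem:limits}\normalfont
Let $v(T,x_0)$ be the infimum of $\E\int_0^Tf\,dt$ over admissible controls, and let $v^\lambda(x_0)$ be the infimum of $\E\int_0^\infty e^{-\lambda t}f\,dt$. For the control of Step 2, \eqref{costxi} and an integration by parts give
\[
\lambda v^\lambda(x_0)\leq\lambda^2\int_0^\infty e^{-\lambda t}(\E\xi_t-\xi_0)\,dt.
\]
Hence, at every point $x_0$,
\[
\limsup_{T\to\infty}\frac{v(T,x_0)}T\leq-\gamma<c_*,\qquad\limsup_{\lambda\to0}\lambda v^\lambda(x_0)\leq-\gamma<c_*.
\]
This happens although \eqref{HJB} has the smooth solution $(c_*,u)=(0,\xi)$, for which every feedback is a positive recurrent selector. We do not identify the value of the control problem in this example.
\end{remark}

We end by showing that the restriction $m\geq2$ in Theorem \ref{thm:counter} is necessary. Let $m=1$, assume (A1)--(A3) and (S$_g$), and let $a$ and $g$ be independent of $\alpha$. Each feedback has the FPK solution
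\[
\rho_\ua(x)=\frac1{a(x)}\exp\int_0^x\frac{b_\ua}{a}.
\]
If $\ua^*(x)$ maximizes $x\,b(x,\cdot)$, then $\rho_\ua\leq\rho_{\ua^*}$ for all $\ua$. By \eqref{moment}, $g\rho_{\ua^*}$ is integrable. So $\phi g\rho_{\ua^*}$ is integrable for some locally bounded $\phi\geq1$ that tends to infinity, and condition (a) of Theorem \ref{thm:alt} holds.

\end{document}
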